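# The Computational Price of a Hyperprior in Stepwise Signal Extraction

Claude

*Autonomous unpublished manuscript*

With preset hyperparameters, the maximum marginal likelihood estimator of change-points can be computed in quadratic time. This article determines what is lost, in the worst case, when one hyperparameter is integrated out. We take the conjugate normal model with unequal variances and give the prior mean a flat or polynomially tailed hyperprior. The other hyperparameters are fixed, with more than one prior degree of freedom, and the data are $n$ integers of polynomial magnitude. Unless P = NP, for any fixed $\varepsilon>0$, no polynomial-time algorithm finds change-points whose marginal likelihood is within a factor $n^{1-\varepsilon}$ of the maximum. Nor can such an algorithm tell whether the estimator has exactly one change-point or at least $n^{1-\varepsilon}$. The exponent is sharp, since an empirical Bayes choice of the prior mean comes within a factor $O(n\log n)$. By contrast, a polynomial-time approximation scheme exists when the segment likelihoods and the hyperprior are log-concave in a bounded scalar hyperparameter, under polynomial size and Lipschitz bounds.

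KEY WORDS: Change-points; Dynamic programming; Empirical Bayes; Hardness of approximation; Hierarchical model; Marginal likelihood.

## 1. INTRODUCTION

Fluorescence traces of single molecules and copy-number profiles along a chromosome are both read as stepwise signals: the distribution of the observations stays fixed for a while and then jumps. A record of length $n$ admits $2^{n-1}$ sets of change-points, so a criterion for choosing among them is useful only if it can be optimized.

Du, Kao, and Kou (2016) proposed to integrate out the segment parameters and maximize the resulting marginal likelihood. For preset hyperparameters this criterion is a product over segments, and dynamic programming maximizes it in $O(n^2)$ operations (Jackson et al. 2005). They also showed that the estimate can depend strongly on the hyperparameters, including the prior mean. The usual Bayesian response is a hyperprior (Carlin, Gelfand, and Smith 1992; Barry and Hartigan 1993). Du, Kao, and Kou (2016, sec. 2.2) set that option aside because it couples the segments and breaks the recursion, and they turned to empirical Bayes. The analogous obstacle in Bayesian hidden Markov models has been met with iterative heuristics (Koloydenko, Kuljus, and Lember 2020).

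The failure of one recursion does not make a problem hard. A single hyperparameter adds only a one-dimensional integral. A grid, combined with the recursions of Fearnhead (2006), still approximates the evidence and the posterior in polynomial time (see Remark 2). One might expect the maximizer to be equally accessible.

Maximization after marginalization is known to be hard when the model is part of the input, as for Bayesian networks (Park and Darwiche 2004) and hidden Markov models (Lyngsø and Pedersen 2002). It is also hard for certain specially built hidden Markov models (Brejová, Brown, and Vinař 2007). The closest work is Conaty, Mauá, and de Campos (2017). For mixtures of $J$ product distributions, supplied as tables, they proved that the best polynomial-time approximation factor is $J^{1-o(1)}$ unless P = NP. We borrow their encoding of independent sets and their idea of optimizing each component separately.

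These results do not decide the present question. Here there are no tables to design and no free binary variables: the model is a fixed textbook one, and only the data can be chosen. Our results are as follows.

1. In the normal model of Du, Kao, and Kou (2016), let the prior mean have a flat or polynomially tailed hyperprior, and fix the other hyperparameters with $\nu_0>1$. Then maximizing the marginal likelihood within a factor $n^{1-\varepsilon}$ is NP-hard.
2. In the same model, it is NP-hard to tell whether the estimator has one change-point or at least $n^{1-\varepsilon}$.
3. An empirical Bayes estimator attains the factor $O(n\log n)$ on polynomially bounded data. Its exponent is therefore optimal among polynomial-time methods, unless P = NP.
4. Under boundedness and Lipschitz conditions, log-concavity in a scalar hyperparameter yields an approximation scheme.

Section 2 sets up the model. Section 3 gives the construction and the lower bounds, and Section 4 gives the algorithms. Section 5 concludes, and Section 6 contains the proofs.

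## 2. THE MARGINAL LIKELIHOOD METHOD WITH A HYPERPRIOR

### 2.1 Basic Notations

A set of change-points $\boldsymbol\tau$ divides $\boldsymbol x=(x_1,\dots,x_n)$ into segments of consecutive observations. In the $j$th segment the observations are independent $N(\mu_j,\sigma_j^2)$. Independently across segments,
$$\sigma_j^2\sim\text{scaled Inv-}\chi^2(\nu_0,\sigma_0^2),\qquad \mu_j\mid\sigma_j^2\sim N(\mu_0,\sigma_j^2/\kappa_0).$$
We abbreviate $\mu=\mu_0$, $\kappa=\kappa_0$, $\nu=\nu_0$, and $w=\nu_0\sigma_0^2$. For $m\ge1$, put $\kappa_m=\kappa m/(m+\kappa)$. A segment $I$ with $m$ observations has marginal likelihood
$$D(I|\mu)=\zeta_m\{w+Q_I(\mu)\}^{-(m+\nu)/2},\qquad \zeta_m=\frac{w^{\nu/2}\,\Gamma((m+\nu)/2)}{\pi^{m/2}\,\Gamma(\nu/2)}\sqrt{\frac{\kappa}{m+\kappa}},\tag{2.1}$$
where, with sums over $i\in I$,
$$\begin{aligned}Q_I(\mu)&=\sum(x_i-\mu)^2-\frac{\{\sum(x_i-\mu)\}^2}{m+\kappa}=\sum(x_i-\bar x_I)^2+\kappa_m(\bar x_I-\mu)^2\\&=\min_\theta\Big\{\sum(x_i-\theta)^2+\kappa(\theta-\mu)^2\Big\}.\end{aligned}\tag{2.2}$$

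The letters $c$ and $C$ denote positive constants that may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$.

### 2.2 The Hierarchical Estimator

Let $h$ be a hyperprior density for $\mu$, and define
$$P(\boldsymbol x|\boldsymbol\tau,\mu)=\prod_I D(I|\mu),\qquad \mathcal M(\boldsymbol\tau)=\int P(\boldsymbol x|\boldsymbol\tau,\mu)h(\mu)\,d\mu .$$
The estimator is a maximizer of $\mathcal M$, and $\mathcal M^*$ denotes the maximum. We use two regularity conditions.

1. The hyperparameters $\kappa>0$, $\nu>1$, and $w>0$ are fixed rational numbers.
2. For a fixed rational $\gamma\ge0$, we have $h(\mu)\asymp(1+|\mu|)^{-\gamma}$ on the real line.

The first condition includes the values $\kappa_0=1/2$ and $\nu_0=3$ used by Du, Kao, and Kou (2016). The second includes the flat, Cauchy, and Student $t$ hyperpriors. By (2.1), $\mathcal M(\boldsymbol\tau)$ is finite even if $h$ is improper.

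### 2.3 Elementary Properties

Define the *score* $s(I|\mu)=\log D(I|\mu)+\frac m2\log(2\pi e)$. The added terms have the same total for every segmentation. Stirling's formula gives $\zeta_m\asymp(2\pi e)^{-m/2}m^{(m+\nu)/2-1}$, so
$$s(I|\mu)=-\frac{m+\nu}{2}\log\frac{w+Q_I(\mu)}{m}-\log m+O(1).\tag{2.3}$$

Let $\rho=1+\max_{i\in I}|x_i-\mu|$. The last expression in (2.2) shows that $Q_I$ increases with $I$ and that $c\rho^2\le w+Q_I\le Cm\rho^2$. Hence
$$-Cm\le s(I|\mu)+(m+\nu)\log\rho\le\tfrac m2\log m+Cm.\tag{2.4}$$
Summing over segments gives
$$\log P(\boldsymbol x|\boldsymbol\tau,\mu)\le\tfrac n2\log n+Cn-\sum_{i=1}^n\log(1+|x_i-\mu|).\tag{2.5}$$

Finally, suppose that $I$ consists of $m$ copies of one value. Then $D(I|\mu)=E(f^m)$, where $f$ is the normal density at that value, regarded as a random variable under the prior. Since $f$ is positive and nondegenerate, $E(f^{m_1+m_2})>E(f^{m_1})E(f^{m_2})$. Thus *merging segments inside a constant run strictly increases the likelihood at every $\mu$*.

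## 3. HARDNESS OF THE HIERARCHICAL ESTIMATOR

We begin with the idea. As a function of $\mu$, the likelihood is a product of Student $t$ kernels and can have many separate peaks. We arrange for $K$ peaks of equal height. The data also contain $N$ long stretches, each with exactly two good segmentations, which serve as binary variables. The choice between the two decides which observations stand alone as segments, and each such observation preserves or suppresses one peak. Integration over $\mu$ then counts the surviving peaks.

### 3.1 Construction of the Data

Fix an integer $k\ge4$. Let $\mathcal G$ be a simple graph on $\{1,\dots,N\}$, with $N$ odd and large. Set
$$K=N^k,\quad \ell=N^4,\quad R=K^{10},\quad G=K^{c_1},\quad H=K^{c_2},\quad H_*=H^{\lceil\nu\rceil+2}.$$
The integers $c_1\ge11$ and $c_2\ge c_1+4$ depend only on the model. They are chosen sufficiently large, in that order. All limits are as $N\to\infty$.

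*Nodes.* For $0\le a\le K+1$, let $p_a$ be an integer within distance 1 of the Chebyshev point
$$\tilde p_a=R\{2+\cos(a\pi/(K+1))\}.$$
Label the interior nodes $1,\dots,K$ by the ordered $k$-tuples of vertices. The two end nodes have empty labels.

*Anchors.* For each node $a$ there is an anchor, consisting of $\ell$ copies of $p_a$.

*Chains.* Choose an integer $T$ with $|T-2(\nu-1)N\log H|\le1$, and put $L=2TN$. Let $\omega=(H,-H,\dots,-H,H)$ have length $N$. Define two kinds of block.

- For $1\le j\le K+1$, the block $E_j$ consists of $2T$ copies of $(-1)^j\omega$. The end blocks $E_0$ and $E_{K+2}$ are defined in the same way, with $T$ copies.
- For $0\le a\le K+1$, the block $Z_a$ consists of $TN$ copies of $(H,-H)$.

For each vertex $i$ there is a chain
$$E_0\ Z_0\ E_1\ Z_1\ \cdots\ Z_{K+1}\ E_{K+2},$$
with one further observation, called a *probe*, between every two consecutive blocks.

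For $b\in\{0,1\}$, define a segmentation $\boldsymbol\sigma_b$ of the chain. Each $E_j$ with $j\equiv b\pmod2$ forms a segment together with its adjacent $Z$-blocks and the probes in between. Every other $E$-block, and every other probe, is a segment by itself. Writing $\bullet$ for a probe that stands alone,
$$\begin{aligned}\boldsymbol\sigma_0&:\quad(E_0Z_0)\bullet(E_1)\bullet(Z_1E_2Z_2)\bullet(E_3)\bullet\cdots,\\ \boldsymbol\sigma_1&:\quad(E_0)\bullet(Z_0E_1Z_1)\bullet(E_2)\bullet(Z_2E_3Z_3)\bullet\cdots.\end{aligned}$$

*Probe values.* Of the two probes next to $Z_a$, one stands alone in $\boldsymbol\sigma_0$ and the other in $\boldsymbol\sigma_1$. In chain $i$, the first is *displaced* if $i$ occurs in the label of $a$. The second is displaced if a neighbor of $i$ occurs in that label. A displaced probe has value $p_a+K$, and an undisplaced one has value $p_a$.

*The sequence.* Concatenate the $N$ chains and the $K+2$ anchors. Between every two consecutive pieces, put one *separator* of value $H_*$. The chains have total length $O(kKN^3\log N)$. Hence
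$$n=(1+o(1))N^{k+4}\le2K^2,$$
and all but $o(n)$ observations belong to anchors.

For $z\in\{0,1\}^N$, let $\boldsymbol\tau_z$ be the segmentation in which each anchor and each separator is one segment and chain $i$ is divided by $\boldsymbol\sigma_{z_i}$. Put
$$S(z)=\{i:\ z_i=1,\ \text{and } z_{i'}=0\text{ for every neighbor }i'\text{ of }i\}.$$
The sets $S(z)$ are exactly the independent sets of $\mathcal G$. Under $\boldsymbol\tau_z$, an interior node has no displaced probe standing alone if and only if its label lies in $S(z)^k$.

### 3.2 The Lower Bounds

The first lemma reduces the search to the segmentations $\boldsymbol\tau_z$. The second evaluates them.

**Lemma 3.1.** Assume conditions (1) and (2), and let $N$ be large. From any $\boldsymbol\tau$ one can compute, in polynomial time, a vector $z$ such that
$$P(\boldsymbol x|\boldsymbol\tau,\mu)\le P(\boldsymbol x|\boldsymbol\tau_z,\mu)\quad\text{for all }|\mu|\le G.$$
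If $\boldsymbol\tau$ has fewer than $K$ change-points, the right side may be divided by $K$.

Let $z^0$ be the indicator vector of vertex 1, and let $a^0$ be the node labeled $(1,\dots,1)$. Define
$$P_0=P(\boldsymbol x|\boldsymbol\tau_{z^0},p_{a^0}),\qquad A=P_0R^{-\gamma}\ell^{-1/2}.$$

**Lemma 3.2.** Assume conditions (1) and (2), and let $N$ be large. For every $z$,
$$cA|S(z)|^k\le\int_{|\mu|\le G}P(\boldsymbol x|\boldsymbol\tau_z,\mu)h(\mu)\,d\mu\le CA\{|S(z)|^k+1\}.$$
For every $\boldsymbol\tau$, the region $|\mu|>G$ contributes at most $A$ to $\mathcal M(\boldsymbol\tau)$. Moreover, $A\ge K^{-Cn}$.

Together the lemmas give $\mathcal M^*\asymp A\,\alpha(\mathcal G)^k$, where $\alpha(\mathcal G)$ is the largest size of an independent set. We combine this with the following theorem of Zuckerman (2007), which derandomizes a result of Håstad (1999).

> For each fixed $0<\delta<1/2$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha(\mathcal G)\ge N^{1-\delta}$ from those with $\alpha(\mathcal G)\le N^\delta$.

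We may assume that $N$ is odd, since adding a vertex adjacent to all others does not change $\alpha(\mathcal G)$.

**Theorem 3.1.** Assume conditions (1) and (2). There is a constant $C_0$, depending only on the model, such that the following holds for every $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm, given integers $x_1,\dots,x_n$ with $|x_i|\le n^{C_0}$, always returns a set of change-points $\boldsymbol\tau$ with
$$\mathcal M(\boldsymbol\tau)\ge\mathcal M^*/n^{1-\varepsilon}.$$

This leaves open whether the main features of the estimator can be computed. The next theorem shows that even its number of change-points cannot be approximated.

**Theorem 3.2.** Assume conditions (1) and (2). There is a constant $C_0$, depending only on the model, such that for every $\varepsilon\in(0,1)$ it is NP-hard to distinguish the following two cases, given integers $x_1,\dots,x_n$ with $|x_i|\le n^{C_0}$:

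(i) the maximizer of $\mathcal M$ is unique and has exactly one change-point;

(ii) every maximizer of $\mathcal M$ has at least $n^{1-\varepsilon}$ change-points.

*Remark 1.* The proof of Theorem 3.1 uses only that $h$ is bounded and that $h\asymp R^{-\gamma}$ on $[R/2,4R]$. After rescaling $h$ and taking $\gamma=0$, it also covers two data-dependent hyperpriors: the uniform density on the range of the data, and $N(\bar x,\hat\sigma^2)$ with $\hat\sigma^2$ the sample variance. For the latter, note that the sample median lies in $[R/2,4R]$ and that $\hat\sigma\ge R$.

The lemmas also hold uniformly for $(\kappa,w)$ in a compact subset of $(0,\infty)^2$, with the same data and the same map $\boldsymbol\tau\mapsto z$. Integrating their inequalities extends Theorem 3.1 to an additional independent hyperprior on $(\kappa_0,\sigma_0^2)$ with such compact support.

## 4. WHAT CAN BE COMPUTED

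### 4.1 Empirical Bayes Attains the Optimal Exponent

Suppose that $|x_i|\le B$, where $B\ge2$. Put $x_0=0$ and
$$\Delta(\mu)=\Big\{\sum_{i=0}^n\frac1{1+(x_i-\mu)^2}\Big\}^{-1/2}.$$

*Step 1.* Starting from $g_0=-2B$, choose grid points with $\Delta(g_j)/4\le g_{j+1}-g_j\le\Delta(g_j)/2$. Stop at the first $g_J\ge2B$.

*Step 2.* For each $j$, maximize $P(\boldsymbol x|\boldsymbol\tau,g_j)$ over $\boldsymbol\tau$ by dynamic programming.

*Step 3.* Return the segmentation $\tilde{\boldsymbol\tau}$ belonging to the grid point that maximizes $\Delta(g_j)(1+g_j^2)^{-\gamma/2}\max_{\boldsymbol\tau}P(\boldsymbol x|\boldsymbol\tau,g_j)$.

Thus $\tilde{\boldsymbol\tau}$ is the estimator of Du, Kao, and Kou (2016), with a prior mean chosen from the data.

**Theorem 4.1.** Assume conditions (1) and (2). The grid has $O(n\log B)$ points, the procedure takes $O(n^3\log B)$ operations, and
$$\mathcal M(\tilde{\boldsymbol\tau})\ge\frac{c\,\mathcal M^*}{n\log B}.$$

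For data bounded by $n^{C_0}$, Theorems 3.1 and 4.1 determine the best polynomial-time approximation exponent to be 1, unless P = NP.

*Remark 2.* Summing over $\boldsymbol\tau$ remains easy. Take $h(\mu)=(1+\mu^2)^{-\gamma/2}$. By (2.1), the logarithm of each integrand is $Cn$-Lipschitz. By (6.8) and (6.9), truncation at $|\mu|=CB\sqrt n/\varepsilon$ has relative error at most $\varepsilon$. A grid of mesh $c\varepsilon/n$ therefore approximates all the $\mathcal M(\boldsymbol\tau)$ at once, with relative error $O(\varepsilon)$. Running the recursions of Fearnhead (2006) at each grid point gives the evidence to that accuracy, and posterior samples within total variation distance $O(\varepsilon)$. The time is polynomial in $n$, $B$, and $1/\varepsilon$.

### 4.2 The Choice of Hyperparameter

The construction needs many peaks. A log-concave integrand has only one.

**Theorem 4.2.** Consider any segment model with a scalar hyperparameter $u\in[0,1]$, and let $\mathcal M(\boldsymbol\tau)=\int_0^1h(u)\prod_ID(I|u)\,du$. Suppose that $\log h$ and every $\log D(I|\cdot)$ are concave, $b$-Lipschitz, and bounded in absolute value by $b$, where $b\ge1$. For each fixed $\varepsilon>0$, one can find $\boldsymbol\tau$ with $\mathcal M(\boldsymbol\tau)\ge(1-\varepsilon)\mathcal M^*$, using a number of function evaluations and operations polynomial in $n$ and $b$.

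The function $\log D(I|u)$ is concave in each of the following cases.

1. *Normal data, with $\mu_0$ fixed and $u=\log\sigma_0^2$.* Up to a constant it equals $\frac\nu2u-\frac{m+\nu}2\log(\nu e^u+Q_I)$.
2. *Poisson data, with a gamma prior of fixed shape $a$ and rate $e^u$.* Up to a constant it equals $au-(a+\sum_Ix_i)\log(m+e^u)$.
3. *Normal data with known common variance, and a normal prior with mean $u$ and fixed variance.* It is a concave quadratic.

In each case, take polynomially bounded data and a uniform hyperprior for $u$ on a polynomially bounded interval. After rescaling that interval to $[0,1]$, Theorem 4.2 applies with polynomial $b$. Comparing the third case with Remark 1 shows that, for a uniform hyperprior on the prior mean, the inapproximability comes from the unknown segment variances.

## 5. CONCLUSION

Under conditions (1) and (2), integrating out the prior mean turns a quadratic-time estimator into one that cannot be approximated within $n^{1-\varepsilon}$ in polynomial time, unless P = NP. A suitable empirical Bayes estimator matches this exponent. This gives a precise justification for the decision of Du, Kao, and Kou (2016) to work with preset hyperparameters.

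The lower bounds concern the worst case, and the hard sequences mix observations of very different magnitudes. They do not cover a fixed Gaussian hyperprior or a prior scale tied to the sample variance. The complexity for data drawn from the model also remains open.

## 6. SUPPLEMENTARY MATERIALS: PROOFS

In Sections 6.1 and 6.2, call a segment *high* if it contains an observation of absolute value at least $H$. For such a segment, let $s^0(I)$ and $Q_I^0$ be computed with $\mu$ and all probe and anchor values replaced by 0.

By (2.2), $Q_I^{1/2}$ is a norm of $(x_i-\mu)_{i\in I}$ that is dominated by the Euclidean norm. For $|\mu|\le G$ the replacement changes it by at most $2G\sqrt m$, whereas $(Q_I^0)^{1/2}\ge cH$. Thus, in any segmentation,
$$\sum_{I\text{ high}}|s(I|\mu)-s^0(I)|=O(n^{3/2}G/H)=o(1),\qquad|\mu|\le G.\tag{6.1}$$

Consecutive points $\tilde p_a$ are at least $2R/(K+1)^2$ apart. Hence, unless $\tilde p_a$ is the node nearest to $\mu$, the points $\tilde p_a$, $p_a$, and $p_a+K$ are all at distance at least $K^8/2$ from $\mu$.

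### 6.1 Proof of Lemma 3.1

Write $\lambda=\log K$, $\Lambda=\log H=c_2\lambda$, and $\beta=(\nu-1)\Lambda$. Throughout, $|\mu|\le G$. Constants may depend on the model and on $c_1$, but not on $c_2$. We take $N$ large after fixing $c_2$.

*Step 1: Separators and anchors.* Let $u=\lceil\nu\rceil+2$. Suppose that a segment has $m\ge2$ observations, of which $j\ge1$ are separators. By (2.4), splitting it into single observations increases the score by at least
$$\Lambda\{(m+\nu)u-(1+\nu)(ju+m-j)\}-Cm\lambda.$$
The expression in braces equals $(m-j)(u-1-\nu)-(j-1)\nu u$. Since $u-1-\nu\ge1$ and $j-1\le m/N$, it is at least $m/3$. For large $c_2$, the increase is therefore at least $\lambda$.

Split every such segment. There are more than $K$ separators, so at least one split occurs if $\boldsymbol\tau$ has fewer than $K$ change-points. This gives the extra factor $K$ in the lemma. Next merge each anchor into one segment, which cannot decrease the likelihood.

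It remains to show that any segmentation $\boldsymbol\sigma\notin\{\boldsymbol\sigma_0,\boldsymbol\sigma_1\}$ of a chain has smaller likelihood than $\boldsymbol\sigma_0$. We may then replace each such $\boldsymbol\sigma$ by $\boldsymbol\sigma_0$. None of these modifications depends on $\mu$.

*Step 2: Scores within a chain.* Measure position by the number of observations $\pm H$ passed, divided by $L$. Blocks have length 1, except for the two end blocks, which have length $1/2$. Probes sit at the block boundaries.

Let $\Theta$ be continuous, with $\Theta(0)=0$, slope $(-1)^j$ on $E_j$, and slope 0 on the $Z$-blocks. Then $|\Theta|\le1/2$. Put
$$g(t,t')=\frac{\{\Theta(t')-\Theta(t)\}^2}{t'-t},\qquad g(t,t)=0.$$
This function is continuous, and $0\le g\le\min(1,t'-t)$.

Every segment is either a single probe or high. Let a high segment $I$ occupy $[t,t']$, and put $\|I\|=1+t'-t$. It contains $m'=L(t'-t)$ observations $\pm H$ and at most $\|I\|$ probes, so $m\le3m'$. We claim that
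$$s^0(I)=-(m+\nu)\Lambda+2\beta g(t,t')+O(\lambda\|I\|).\tag{6.2}$$

The observations $\pm H$ in $I$ have sum $H\Sigma$, where $\Sigma=\Sigma_0+O(1)$ and $\Sigma_0=2T\{\Theta(t')-\Theta(t)\}$. Moreover,
$$|\Sigma_0|\le m'/N,\qquad \Sigma_0^2/(2m')=(T/N)g=2\beta g+O(1).$$
For bounded $m'$, these relations and (2.4) give (6.2).

For $m'$ above a suitable constant, $\xi=\Sigma^2/\{m'(m+\kappa)\}$ is at most $1/2$, and
$$\frac{w+Q_I^0}{m}=H^2\,\frac{m'}m\Big(1-\xi+\frac w{H^2m'}\Big).$$
Insert this into (2.3) and expand the last logarithm. The claim follows from
$$(m+\nu)\log\frac m{m'}=O(\|I\|),\qquad \frac{m+\nu}2\,\xi=\frac{\Sigma_0^2}{2m'}+O(1),\qquad m\xi^2=O(1+T/N^3)=O(1).$$

*Step 3: An inequality for intervals.* Let $\phi$ be the signed measure that is uniform on each block. It has mass $1/2$ on a full $E$-block, $0$ on an end block, and $-1/3$ on a $Z$-block. Define
$$d(t,t')=\phi([t,t'])+\tfrac12-g(t,t').$$
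Write $E'$ for an end block. Up to reversal, the unions of consecutive blocks that contain at most one full $E$-block are as follows.

| | $E'$ | $E'Z$ | $E$ | $ZEZ$ | $Z$ | $EZ$ | $E'ZE$ | $E'ZEZ$ |
|---|---|---|---|---|---|---|---|---|
| $\phi$ | 0 | −1/3 | 1/2 | −1/6 | −1/3 | 1/6 | 1/6 | −1/6 |
| $g$ | 1/2 | 1/6 | 1 | 1/3 | 0 | 1/2 | 1/10 | 1/14 |
| $d$ | 0 | 0 | 0 | 0 | 1/6 | 1/6 | 17/30 | 11/42 |

A union with $j\ge2$ full $E$-blocks has at most $j+1$ $Z$-blocks and length at least 3. For it, $g\le1/3$ and $d\ge(j-1)/6$. Thus $d\ge1/6$ for all unions of blocks other than the first four types in the table.

When each of $t$ and $t'$ ranges over one block, $g$ is the square of an affine function divided by a nonnegative affine function, and so is convex. Hence $d$ is concave on that square or triangle, and its minimum is attained at a corner. Since $d(t,t)=1/2$, we get $d\ge0$ for all intervals. Each period $EZ$ has length 2 and mass $1/6$, so
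$$d(t,t')\ge\max\{0,\ (t'-t)/12-C\}.\tag{6.3}$$

*Step 4: Comparison of segmentations.* Call an end of a high segment *good* if it is an end of the chain or is next to a probe standing alone. Let $b(I)\in\{0,1,2\}$ count the ends that are not good, and set
$$\hat s(I)=s^0(I)+m\Lambda+\{2-b(I)\}\Lambda/2.$$
Each probe standing alone supplies two good ends, and the chain has two ends. By (6.1), the log-likelihood of the chain is therefore
$$\text{constant}+\sum_{I\text{ high}}\hat s(I)+\sum_{I\text{ a single probe}}s(I|\mu)+o(1).\tag{6.4}$$
By (6.2),
$$\hat s(I)=2\beta\phi(I)-2\beta d(I)-b(I)\Lambda/2+O(\lambda\|I\|).$$

A segment with two good ends is a union of blocks, together with its interior probes. Call it *regular* if it has one of the types $E'$, $E'Z$, $E$, or $ZEZ$. Call every other high segment *irregular*. An irregular segment has $b(I)\ge1$ or $d(I)\ge1/6$. Together with (6.3), this gives
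$$2\beta d(I)+b(I)\Lambda/2\ge c\Lambda\|I\|.$$

To keep errors from accumulating over the regular segments, we replace $2\beta\phi$ by an exact version. The value of $\hat s$ on a regular segment depends only on its type. Let $\Phi$ be uniform on each block, with masses $\hat s(E)$, $\hat s(E')$, and $\{\hat s(ZEZ)-\hat s(E)\}/2$ on full $E$-blocks, end blocks, and $Z$-blocks, respectively. These masses differ from those of $2\beta\phi$ by $O(\lambda)$. Consequently, $\hat s(I)-\Phi(I)$ is

- zero for regular segments of types $E'$, $E$, and $ZEZ$;
- $O(\lambda)$ for regular segments of type $E'Z$, of which there are at most two;
- at most $-(c\Lambda-C\lambda)\|I\|$ for irregular segments.

The sum of the $\Phi(I)$ is the same for every segmentation.

We next compare the probe terms of (6.4) with those of $\boldsymbol\sigma_0$. Every probe is adjacent to exactly one $Z$-block, and its score is $O(\lambda)$. Let $U$ be the sum of $\|I\|$ over the irregular segments. The $Z$-blocks that do not lie in regular segments number $O(U)$, so they contribute a difference of $O(\lambda U)$.

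If $Z_a$ lies in a regular segment, exactly one of its probes stands alone. The difference is then at most that between the scores of single observations at $p_a$ and $p_a+K$. This is $O(\lambda)$ for the node nearest to $\mu$, and $O(K^{-7})$ for each other node.

Altogether, the log-likelihood of $\boldsymbol\sigma$ minus that of $\boldsymbol\sigma_0$ is at most
$$C\lambda-(c\Lambda-C\lambda)U.$$
For large $c_2$ this is negative whenever there is an irregular segment, because then $U\ge1$.

If there is no irregular segment, every $E$-block is joined to all or none of its neighboring $Z$-blocks, and every $Z$-block is joined to exactly one $E$-block. The joined $E$-blocks must alternate, so $\boldsymbol\sigma$ is $\boldsymbol\sigma_0$ or $\boldsymbol\sigma_1$. ∎

### 6.2 Proof of Lemma 3.2

*Step 1: The Chebyshev points.* Put $\Pi_a(\mu)=\prod_{a'\ne a}|\mu-\tilde p_{a'}|$. For $\mu=R(2+\cos\theta)$ with $0\le\theta\le\pi$, the formula for Chebyshev polynomials of the second kind gives
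$$\prod_a|\mu-\tilde p_a|=R^{K+2}2^{-K}\,|\sin\theta\,\sin(K+1)\theta|.$$
Differentiating shows that $\Pi_a(\tilde p_a)$ equals $\Pi:=R^{K+1}2^{-K}(K+1)$ at every interior node, and $2\Pi$ at the two end nodes.

If $\tilde p_a$ is the node nearest to $\mu$, then
$$\Pi_a(\mu)\ge\Pi/\pi.\tag{6.5}$$
To see this, let $r$ be the distance from $\theta$ to the nearest multiple of $\pi/(K+1)$. Then $|\sin(K+1)\theta|\ge2(K+1)r/\pi$. Also $r\le\min(\theta,\pi-\theta)\le\frac\pi2\sin\theta$, so
$$|\mu-\tilde p_a|\le Rr(\sin\theta+r/2)\le2Rr\sin\theta.$$
These bounds give (6.5) on $[R,3R]$. Outside that interval, $\Pi_a(\mu)\ge2\Pi$.

*Step 2: The likelihood of $\boldsymbol\tau_z$.* Because $K$ is odd, $\boldsymbol\sigma_0$ and $\boldsymbol\sigma_1$ have equally many segments of each regular type. By (6.1), for $|\mu|\le G$ the high segments contribute a factor that is independent of $z$ and $\mu$, up to $1+o(1)$.

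Each node $a$ has one anchor and $N$ probes standing alone. Suppose that $v_a$ of these probes are displaced. Together with the anchor, the probes contribute a constant times $\psi_{v_a}(\mu-p_a)$, where
$$\psi_v(y)=(1+\kappa_\ell y^2/w)^{-(\ell+\nu)/2}\chi(y)^{N-v}\chi(y-K)^v,\qquad\chi(y)=(1+\kappa_1y^2/w)^{-(1+\nu)/2}.$$

Let $q=\ell+\nu+N(1+\nu)$, so that $q\le2\ell\le2K$. For a node $a'$ other than the nearest, this contribution is $|\mu-\tilde p_{a'}|^{-q}\exp\{O(qK^{-7})\}$, times a constant that does not depend on $a'$ or $z$. With $a$ the nearest node, it follows that
$$P(\boldsymbol x|\boldsymbol\tau_z,\mu)=(1+o(1))\,P_0\,\psi_{v_a}(\mu-p_a)\,\{\Pi/\Pi_a(\mu)\}^q\tag{6.6}$$
uniformly in $z$ and $|\mu|\le G$. To identify the constant as $P_0$, we used the fact that
$$q\,|\log\Pi_a(\mu)-\log\Pi_a(\tilde p_a)|=O(qK^{-2})=o(1)\quad\text{when }|\mu-p_a|\le K^5.$$

*Step 3: Integration.* If $|\mu-p_a|>K^5$, then (6.5) bounds (6.6) by $CP_0\pi^{2\ell}(cK^{10})^{-\ell/2}\le P_0K^{-\ell}$. All such $\mu$ in $[-G,G]$ together contribute $o(A)$.

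Now let $|\mu-p_a|\le K^5$, so that $h(\mu)\asymp R^{-\gamma}$. The last factor of (6.6) is $1+o(1)$ at an interior node, and $O(2^{-q})$ at an end node.

If $v_a=0$, the integral of $\psi_0$ over this range is $\asymp\ell^{-1/2}$, because $N\le\ell$. If $v_a\ge1$, then $\chi(y-K)=O(K^{-2})$ for $|y|\le K/2$, while $\psi_{v_a}(y)\le(cK^2)^{-\ell/2}$ for $|y|>K/2$. The integral is then $O(\ell^{-1/2}K^{-2})$. Exactly $|S(z)|^k$ interior nodes have $v_a=0$, which proves the two-sided bound.

*Step 4: The tails.* Apply the lower bound in (2.4) to $P_0$. Anchors have $\rho\le3R$. The other segments have $\rho\le2H_*$ and contain $o(n)$ observations in total. Hence $A\ge K^{-C_1n}$ for large $N$, where $C_1$ depends only on the model.

For $|\mu|>G$, at least $n/2$ observations are at distance at least $|\mu|/2$ from $\mu$. By (2.5), this region contributes at most $(Cn)^{n/2}G^{1-n/2}$. That is less than $K^{-C_1n}$ if $c_1$ is large enough. ∎

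### 6.3 Proof of Theorem 3.1

Choose $k\ge8/\varepsilon$ and $\delta=\varepsilon/8$. The data can be constructed in time polynomial in $N$. Since $K\le n$, they are integers bounded by $H_*\le n^{C_0}$.

Suppose that an algorithm returns $\boldsymbol\tau$ with $\mathcal M(\boldsymbol\tau)\ge\mathcal M^*/n^{1-\varepsilon}$. Compute $z$ by Lemma 3.1. The two lemmas give
$$|S(z)|^k+1\ge c\,\alpha(\mathcal G)^k\,n^{-(1-\varepsilon)}\ge c\,\alpha(\mathcal G)^k\,N^{-k(1-\varepsilon/2)}.$$
If $\alpha(\mathcal G)\ge N^{1-\delta}$, the right side is at least $cN^{3k\delta}$, so $|S(z)|>N^\delta$ for large $N$. If $\alpha(\mathcal G)\le N^\delta$, then $|S(z)|\le N^\delta$, because $S(z)$ is independent. The algorithm would thus solve Zuckerman's problem. ∎

### 6.4 Proof of Theorem 3.2

Keep the sequence $\boldsymbol x$ and its length $n$. We append a constant run that creates one competing peak, with about $K^{1/2}$ times the weight of an original peak.

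*Step 1: The appended run.* Let $\vartheta=1/(2+2\nu)$, and let $\eta<\vartheta/4$ be a small positive rational constant. Put $n'=\lceil(1-\eta)n\rceil$ and
$$F=\zeta_n\kappa_n^{-(n+\nu)/2}(\kappa_{n'}/w)^{(n'+\nu)/2}n^{-1/2}.$$
Append a run $\boldsymbol y$ of $n'$ copies of an integer $Y$, chosen so that
$$F\,Y^{-(n-n'+\gamma)}\asymp AK^{1/2}.\tag{6.7}$$

We check that such a $Y$ exists and has polynomial magnitude. We have $\log F=\frac n2\log n+O(n)$. All but $o(n)$ observations of $\boldsymbol x$ are at distance at least $K^8/2$ from $p_{a^0}$. By (2.5) and Lemma 3.2,
$$(8-o(1))\,n\log K\le\log(F/A)\le Cn\log K.$$
The real solution of (6.7) with equality therefore lies between $K^{7/\eta}$ and $K^{C/\eta}$.

Fix $\eta$, depending only on the model, so small that $Y^\vartheta\ge H_*$. Note that $H_*\ge n^{20}$. Rounding $Y$ to an integer changes the left side of (6.7) by a factor $1+o(1)$. Both $F$ and $A$ are explicit, so $Y$ can be computed in polynomial time.

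Let $\mathcal R_1=\{|\mu|\le2Y^\vartheta\}$ and $\mathcal R_2=\{|\mu-Y|\le2Y^\vartheta\}$. On $\mathcal R_1$,
$$D(\boldsymbol y|\mu)=(1+o(1))D_0,\qquad D_0=\zeta_{n'}(\kappa_{n'}Y^2)^{-(n'+\nu)/2}.$$
On $\mathcal R_2$, any segmentation of $\boldsymbol x$ with segment lengths $m_1,\dots,m_j$ has likelihood
$$(1+o(1))\prod_{i=1}^j\zeta_{m_i}(\kappa_{m_i}Y^2)^{-(m_i+\nu)/2}.$$
Let $V$ be the contribution of $\mathcal R_2$ to the marginal likelihood of the segmentation whose two segments are $\boldsymbol x$ and $\boldsymbol y$. Since $\int_{\mathcal R_2}D(\boldsymbol y|\mu)\,d\mu\asymp\zeta_{n'}w^{-(n'+\nu)/2}n^{-1/2}$, relation (6.7) gives
$$V\asymp D_0AK^{1/2}.$$

*Step 2: Values of $\mu$ outside $\mathcal R_1\cup\mathcal R_2$.* Here every observation is at distance at least $Y^\vartheta$ from $\mu$. In addition, all of $\boldsymbol x$ or all of $\boldsymbol y$ is at distance at least $Y/3$. When $|\mu|>2Y$, all distances are at least $|\mu|/2$.

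By (2.5), this region contributes at most $(Cn)^nY^{1-(1+\vartheta)n'}$ for any segmentation. On the other hand, $V\ge C^{-n}Y^{-(n+\nu+\gamma)}$. Since $(1+\vartheta)n'\ge(1+\vartheta/2)n$ and $Y^{\vartheta/2}\ge n^{10}$, the contribution is $o(V)$.

*Step 3: A segment across the junction.* Let $\mu\in\mathcal R_1\cup\mathcal R_2$, and suppose that a segment $I$ meets both $\boldsymbol x$ and $\boldsymbol y$. Let $I_1$ be its part in $\boldsymbol x$ if $\mu\in\mathcal R_1$, and its part in $\boldsymbol y$ if $\mu\in\mathcal R_2$. Let $I_2$ be the other part, and let $m_1$ be the length of $I_1$.

We have $Q_I\ge Q_{I_2}$, $Q_I\ge cY^2$, and $\zeta_{m+1}/\zeta_m=O(\sqrt m)$. These facts and (2.4) give
$$D(I|\mu)\le D(I_2|\mu)(C\sqrt n/Y)^{m_1},\qquad D(I_1|\mu)\ge(cY^{-1/2})^{m_1}.$$
Cutting at the junction therefore multiplies the likelihood by at least $Y^{1/4}$.

*Step 4: The two regions.* Take any segmentation of $(\boldsymbol x,\boldsymbol y)$, and let $\boldsymbol\tau'$ be its restriction to $\boldsymbol x$. Cut at the junction and merge $\boldsymbol y$ into one segment. This shows that $\mathcal R_1$ contributes at most $(1+o(1))D_0\mathcal M(\boldsymbol\tau')$, where $\mathcal M$ refers to $\boldsymbol x$ alone.

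For $\mathcal R_2$, note that
$$\zeta_m\kappa_m^{-(m+\nu)/2}\asymp\{m/(2\pi e\kappa)\}^{m/2}m^{\nu/2-1},\qquad\prod_im_i^{m_i}\le n^n.$$
Dividing $\boldsymbol x$ into $j\ge2$ segments thus multiplies its likelihood by at most $(Cn^{\nu+1}Y^{-\nu})^{j-1}=o(1)$. Together with Step 3, this shows that $\mathcal R_2$ contributes at most $V$, and only $o(V)$ unless $\boldsymbol x$ is exactly one segment.

*Step 5: Conclusion.* Use Zuckerman's theorem with $\delta=1/4$.

If $\alpha(\mathcal G)\le N^{1/4}$, then $\mathcal R_1$ always contributes $O(D_0AK^{1/4})=o(V)$. Every maximizer must therefore have $\boldsymbol x$ as one segment. Merging inside $\boldsymbol y$ is a strict improvement, so the maximizer is unique and has one change-point.

If $\alpha(\mathcal G)\ge N^{3/4}$, then a suitable $\boldsymbol\tau_z$, followed by the segment $\boldsymbol y$, has marginal likelihood at least $cD_0AK^{3/4}$. For a segmentation with fewer than $K$ change-points, Lemmas 3.1 and 3.2 give $\mathcal M(\boldsymbol\tau')\le CA$. Its marginal likelihood is then $O(D_0AK^{1/2})$, so it is not a maximizer.

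Finally, $K\ge(n+n')^{1-\varepsilon}$ for $k\ge8/\varepsilon$ and large $N$. The data are bounded by $Y\le n^{C_0}$, with $C_0$ depending only on the model. ∎

### 6.5 Proof of Theorem 4.1

The claim is unaffected by constant factors, so take $h(\mu)=(1+\mu^2)^{-\gamma/2}$. Fix $\boldsymbol\tau$ and put $f(\mu)=h(\mu)P(\boldsymbol x|\boldsymbol\tau,\mu)$.

For $q_I=w+Q_I$, we have $|(\log q_I)''|\le2\kappa/q_I$. Also $q_I\ge c\{1+(x_i-\mu)^2\}$ for each $i\in I$. The term $x_0=0$ accounts for $h$, so
$$|(\log f)''|\le C\Delta^{-2}.$$
Furthermore,
$$|(\Delta^{-2})'|\le2\sum_i\{1+(x_i-\mu)^2\}^{-3/2}\le2\Delta^{-3},$$
which shows that $\Delta$ is 1-Lipschitz.

Write $\Delta_j=\Delta(g_j)$. Within distance $\Delta_j/2$ of $g_j$, we have $\Delta_j/2\le\Delta\le3\Delta_j/2$. Each grid cell thus contributes at least $1/6$ to $\int d\mu/\Delta$, and
$$J\le1+6\sum_{i=0}^n\int_{-2B}^{2B}\frac{d\mu}{\sqrt{1+(x_i-\mu)^2}}=O(n\log B).$$

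Taylor's theorem and Jensen's inequality on $[g_j-\Delta_j/2,\ g_j+\Delta_j/2]$ give
$$\mathcal M(\boldsymbol\tau)\ge c\,\Delta_jf(g_j).\tag{6.8}$$
On $[g_j,g_{j+1}]$, the function $\log f$ exceeds its linear interpolant by at most $C$. This cell therefore contributes at most $C\max\{\Delta_jf(g_j),\ \Delta_{j+1}f(g_{j+1})\}$.

For $\mu\ge g_J$, we have $q_I(\mu)\ge q_I(g_J)+\kappa_1(\mu-g_J)^2$ and $q_I(g_J)\le Cmg_J^2$. Every factor of $f$ is nonincreasing on this range. Applying Bernoulli's inequality to any one segment gives
$$f(\mu)\le\frac{f(g_J)}{1+c(\mu-g_J)^2/g_J^2}.\tag{6.9}$$
The right tail thus contributes at most $Cg_Jf(g_J)\le C\sqrt n\,\Delta_Jf(g_J)$. The left tail is treated in the same way.

We have shown, for every $\boldsymbol\tau$, that
$$c\max_j\Delta_jf(g_j)\le\mathcal M(\boldsymbol\tau)\le C(n\log B)\max_j\Delta_jf(g_j).$$
The procedure maximizes $\max_j\Delta_jf(g_j)$ over $\boldsymbol\tau$, which proves the bound. Each grid point costs $O(n^2)$ operations. Scores are needed only to additive accuracy $1/n$, so the bit complexity is also polynomial. ∎

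### 6.6 Proof of Theorem 4.2

Let $f_{\boldsymbol\tau}(u)=h(u)\prod_ID(I|u)$. For any increasing sequence of knots $u_j$, log-concavity gives
$$\mathcal L(\boldsymbol\tau):=\sum_j(u_{j+1}-u_j)\min\{f_{\boldsymbol\tau}(u_j),\ f_{\boldsymbol\tau}(u_{j+1})\}\le\mathcal M(\boldsymbol\tau).$$

Let $f$ belong to a maximizer $\boldsymbol\tau^*$, and fix a large integer $r$. Take as knots the $j/r^2$-quantiles of $f/\mathcal M^*$, for $r\le j\le r^2-r$. Comparing $\log f$ with its tangent shows that, almost everywhere,
$$|(\log f)'(u)|\le\frac{f(u)}{\min\{\int_0^uf,\ \int_u^1f\}}.$$
Hence $\log f$ varies by at most $1/r$ between consecutive knots, and
$$\mathcal L(\boldsymbol\tau^*)\ge e^{-1/r}(1-2/r)\mathcal M^*.$$

Since $\log f$ is $(n+1)b$-Lipschitz, $\max f\le Cnb\,\mathcal M^*$. Rounding the knots down to a grid of mesh $1/(r^3nb)$ therefore changes $\mathcal L(\boldsymbol\tau^*)$ by $O(\mathcal M^*/r)$.

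Enumerate all sequences of at most $r^2$ grid knots. For each sequence, round every $\log D(I|u_j)$ to a multiple of $1/(nr)$. A forward recursion over the right endpoint of the last segment lists all attainable vectors of rounded sums, keeping one segmentation for each. This is the usual rounding device for multiobjective paths (Warburton 1987).

There are at most $(Cn^2rb)^{r^2}$ such vectors, and each determines $\mathcal L$ within a factor $e^{1/r}$. The best candidate over all knot sequences thus has $\mathcal M\ge\{1-O(1/r)\}\mathcal M^*$. Taking $r$ to be a large multiple of $1/\varepsilon$ completes the proof. ∎

## REFERENCES

Barry, D., and Hartigan, J. A. (1993), "A Bayesian Analysis for Change Point Problems," *Journal of the American Statistical Association*, 88, 309–319.

Brejová, B., Brown, D. G., and Vinař, T. (2007), "The Most Probable Annotation Problem in HMMs and Its Application to Bioinformatics," *Journal of Computer and System Sciences*, 73, 1060–1077.

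Carlin, B. P., Gelfand, A. E., and Smith, A. F. M. (1992), "Hierarchical Bayesian Analysis of Changepoint Problems," *Applied Statistics*, 41, 389–405.

Conaty, D., Mauá, D. D., and de Campos, C. P. (2017), "Approximation Complexity of Maximum A Posteriori Inference in Sum-Product Networks," in *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*; arXiv:1703.06045.

Du, C., Kao, C.-L. M., and Kou, S. C. (2016), "Stepwise Signal Extraction via Marginal Likelihood," *Journal of the American Statistical Association*, 111, 314–330.

Fearnhead, P. (2006), "Exact and Efficient Bayesian Inference for Multiple Changepoint Problems," *Statistics and Computing*, 16, 203–213.

Håstad, J. (1999), "Clique Is Hard to Approximate Within $n^{1-\varepsilon}$," *Acta Mathematica*, 182, 105–142.

Jackson, B., Scargle, J. D., Barnes, D., et al. (2005), "An Algorithm for Optimal Partitioning of Data on an Interval," *IEEE Signal Processing Letters*, 12, 105–108.

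Koloydenko, A., Kuljus, K., and Lember, J. (2020), "MAP Segmentation in Bayesian Hidden Markov Models: A Case Study," arXiv:2004.08336.

Lyngsø, R. B., and Pedersen, C. N. S. (2002), "The Consensus String Problem and the Complexity of Comparing Hidden Markov Models," *Journal of Computer and System Sciences*, 65, 545–569.

Park, J. D., and Darwiche, A. (2004), "Complexity Results and Approximation Strategies for MAP Explanations," *Journal of Artificial Intelligence Research*, 21, 101–133.

Warburton, A. (1987), "Approximation of Pareto Optima in Multiple-Objective, Shortest-Path Problems," *Operations Research*, 35, 70–79.

Zuckerman, D. (2007), "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 3, 103–128.
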